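# Root-n estimation in a single-index model with endogenous variables: a sharp threshold for source conditions of order at most two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the index coefficients of a single-index model with endogenous regressors and $q$ instruments. The link satisfies a source condition of order $\gamma\in(0,2]$, and the conditional expectation operator has smoothness $\beta$ in the instruments. We also impose identification, rank and moment conditions, and some regularity in the index. When $2\beta\gamma>q$, we construct a root-$n$ consistent estimator whose studentized error is asymptotically normal, uniformly over the model. It attains the semiparametric efficiency bound if the density of the instruments is bounded away from zero where it is positive. Neither completeness nor a least favourable link direction is required. When $2\beta\gamma<q$, no estimator is uniformly root-$n$ consistent under these assumptions, already with two regressors. When $2\beta\gamma=q$, the worst-case error on the root-$n$ scale cannot be bounded in terms of the information.

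**Key Words:** Endogeneity; minimax lower bound; sample splitting; semiparametric efficiency; single-index model; source condition.

**Running Title:** A threshold for endogenous single-index models

## 1 Introduction

This paper asks when the coefficients of a single-index regression can be estimated at the parametric rate if the regressors are endogenous. A household's budget share for food, for instance, may depend on a linear combination of several expenditures, which are chosen jointly with the share. Regression on these expenditures is then misleading, and one turns to instruments such as earnings. The unknown link becomes the solution of an ill-posed integral equation, whose operator must also be estimated.

We observe $n$ independent copies of $(W,X,Y)$, where $W\in\mathbb R^q$, $X=(X_1,\tilde X)\in\mathbb R\times\mathbb R^d$ and

$$Y=h_0(X_1+\tilde X^t\vartheta)+U,\qquad \mathbb E(U|W)=0. \tag{1}$$

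Both $h_0$ and $\vartheta$ are unknown. Two numbers govern the problem: the order $\gamma$ of a source condition on $h_0$, and the smoothness $\beta$ of the joint law of index and instruments. We take $\gamma\le2$, since a source condition of higher order implies the one of order two.

The closest earlier work is Birke, Van Bellegem & Van Keilegom (2017), hereafter BVV. Their Theorem 1 gives asymptotic normality of a Tikhonov-based estimator of $\vartheta$. Their tuning conditions can be met only if

$$\beta>q\qquad\text{and}\qquad \frac q{2\beta}<1-\frac1\gamma , \tag{2}$$

which excludes every $\gamma\le1$. They also assume that the operator is injective, that a source condition holds at every parameter value, and that the pseudo-true link is differentiable in the parameter. They leave a study of efficiency to future work.

Under the conditions (B.1)–(B.5) of Section 3, we replace (2) by

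$$\frac q{2\beta}<\gamma . \tag{3}$$

The source condition is needed at the true parameter only, and the other two assumptions just mentioned are dropped. Our estimator does not depend on $\gamma$, and it comes with uniformly valid confidence sets. It is efficient whenever the efficient instrument is square integrable, in particular when the density of $W$ is bounded below where it is positive. We also prove that (3) cannot be relaxed under (B.1)–(B.5), for any estimator. Remark 1 compares the two sets of assumptions, including the few that we add.

Model (1) also belongs to the sieve theory of Ai & Chen (2003) and Chen & Pouzo (2009). That theory obtains efficiency from smoothness and approximation rates for the least favourable direction, about which we assume nothing. Chen et al. (2014) study local identification of $\vartheta$. For the partially linear model, see Florens et al. (2012) and Florens & Lapenta (2022).

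More recent work concerns linear functionals of inverse problems. Bennett et al. (2022, 2023) dispense with injectivity and allow general function classes. Under a source condition of order $\gamma$, the most favourable result of Bennett et al. (2023) needs a dual solution in a class of controlled complexity, and a nonparametric rate faster than $n^{-(1+\gamma)/(2+4\gamma)}$. Our setting differs, but (3) can be put on the same scale: the rate $n^{-\beta/(2\beta+q)}$ must be faster than $n^{-1/(2+2\gamma)}$. This is $n^{-1/4}$ instead of $n^{-1/3}$ for $\gamma=1$, and $n^{-1/6}$ instead of $n^{-3/10}$ for $\gamma=2$. Ghassami et al. (2025) and van der Laan et al. (2025) correct for the estimation of the operator by influence functions and by the jackknife, respectively. Graham & Rotnitzky (2026) obtain pathwise differentiability of linear functionals under a bounded source condition of any positive order. Our lower bound shows that, for $\vartheta$, such a condition and a positive information do not suffice for uniform root-$n$ estimation. This is a phenomenon of the kind found by Ritov & Bickel (1990).

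The construction uses several known ideas. These are one-step estimation with sample splitting (Schick 1986), undersmoothed nuisance estimators computed on separate samples (Newey & Robins 2018), higher-order corrections for an estimated inverse (Robins et al. 2008), and approximately balancing weights (Hirshberg & Wager 2021). The main step is to solve the Tikhonov equation by a contraction that uses new observations at every iteration. The stochastic error of the link estimator is then a martingale sum, which we bound in the few directions that matter for $\vartheta$ and not only in norm. The lower bound compares two mixtures, as in Robins et al. (2009).

Section 2 defines the estimator. Section 3 contains the assumptions and the two theorems, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Estimation

Let $\Theta\subset\mathbb R^d$ be a known compact rectangle, and put $Z_\theta=X_1+\tilde X^t\theta$. Let $\Omega$ be a known compact interval that contains $Z_\theta$ for all $\theta\in\Theta$. Write $f_\theta$ for the density of $(Z_\theta,W)$ and $f_W$ for that of $W$. As in BVV, define

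$$T_\theta:L_2(\Omega)\to L_2(\mathbb R^q),\qquad T_\theta h=\int_\Omega h(z)f_\theta(z,\cdot)\,dz,\qquad r=\mathbb E(Y|W=\cdot)f_W .$$

With $T=T_\vartheta$, model (1) gives $Th_0=r$. We write $\langle\cdot,\cdot\rangle$ for Lebesgue inner products, $\|\cdot\|$ for the corresponding norms and operator norms, and $|\cdot|$ for the Euclidean norm. Operators act on vectors of functions componentwise.

For $b\in\{1,\frac12,\frac14,\dots\}$, let $P_b$ be the orthogonal projection of $L_2(\mathbb R^q)$ on the functions that are polynomials of degree at most $\lceil\beta\rceil$ on each dyadic cube of side $b$. Let $Q_b$ be the analogous projection of $L_2(\Omega)$, for $1/b$ intervals of equal length. Put

$$\ell=\log n,\quad \varepsilon=n^{-\beta/(2\beta+q)},\quad \delta=\ell^4\varepsilon,\quad \alpha=\ell^{20}\varepsilon^2,\quad m=\lfloor n/\ell^3\rfloor,\quad L=\lceil\ell\rceil .$$

Choose dyadic bandwidths such that

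$$J:=b_W^{-q}\asymp n\varepsilon^2,\qquad K:=b_Z^{-1}\asymp J\wedge\alpha^{-1},$$

and write $P=P_{b_W}$ and $Q=Q_{b_Z}$. Define $\pi_w$ and $\rho_z$ by $\langle\pi_w,g\rangle=(Pg)(w)$ and $\langle\rho_z,h\rangle=(Qh)(z)$. For a block $B$ of observations, let

$$\hat T^B_\theta h=\frac1{|B|}\sum_{i\in B}(Qh)(Z_{\theta,i})\,\pi_{W_i},\qquad \hat r^B=\frac1{|B|}\sum_{i\in B}Y_i\,\pi_{W_i}.$$

All blocks below are disjoint, and all except the very last have size $m$. Fix a ridge constant $\tau\in[0,1]$. The choice $\tau=0$ is the one that gives efficiency.

**Step 1: pilot estimators.** Let $\Theta_n=\Theta\cap n^{-1}\mathbb Z^d$. On a first block $B$, let $(\tilde\theta,\tilde h)$ minimize $\|h\|$ subject to

$$\theta\in\Theta_n,\qquad \|\hat T^B_\theta h-\hat r^B\|\le\ell^3\varepsilon .$$

With $s=\lceil n\sqrt\varepsilon\rceil/n$ and $\iota_j$ the $j$th unit vector, put

$$\hat D_j=s^{-1}\big(\hat T^B_{\tilde\theta+s\iota_j}-\hat T^B_{\tilde\theta}\big)\tilde h,\qquad j=1,\dots,d.$$

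On a second block $B'$, compute $\tilde U_i=Y_i-\tilde h(Z_{\tilde\theta,i})$ and the operator

$$\hat Sg=\frac1m\sum_{i\in B'}(\tilde U_i^2\wedge\varepsilon^{-1})\,(Pg)(W_i)\,\pi_{W_i}.$$

**Step 2: one update.** Given a current value $\theta$, take new blocks $B_0,\dots,B_{L+1}$ and put $\hat T=\hat T_\theta^{B_0}$. Define an instrument and a Jacobian by

$$\hat H=\hat S+(\tau+\ell^{-1})I+\delta^{-2}\hat T\hat T^\star,\qquad \hat\xi=\hat H^{-1}\hat D,\qquad \hat\Gamma=\langle\hat\xi,\hat D^t\rangle .$$

Let $G=(\hat T^\star\hat T+\alpha I)^{-1}\hat T^\star$. Starting from $h_{(0)}=0$, compute

$$h_{(j)}=G\big\{\hat r^{B_j}-(\hat T_\theta^{B_j}-\hat T)h_{(j-1)}\big\},\qquad j=1,\dots,L. \tag{4}$$

The updated value is

$$\theta^+=\theta+\hat\Gamma^{-1}\frac1{|B_{L+1}|}\sum_{i\in B_{L+1}}\hat\xi(W_i)\{Y_i-h_{(L)}(Z_{\theta,i})\}. \tag{5}$$

**Step 3: the estimator.** Starting from $\tilde\theta$, perform $L$ updates. In the last one, let $B_{L+1}$ consist of all remaining observations, of which there are $n-O(n/\ell)$. Call the result $\hat\theta$. With the quantities from the last update, put

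$$\hat V=\hat\Gamma^{-1}\langle\hat\xi,\hat S\hat\xi^t\rangle\hat\Gamma^{-1}.$$

If some step is undefined, $\hat\theta$ and $\hat V$ are set to fixed values. The proofs show that the probability of this tends to zero.

## 3 Asymptotic results

Put $\sigma^2(w)=\mathbb E(U^2|W=w)$, $v=\sigma^2f_W$ and

$$D=\mathbb E\{h_0'(Z_\vartheta)\tilde X\,|\,W=\cdot\}f_W .$$

Fix $\beta>0$, $\gamma\in(0,2]$, $\kappa\in(0,1]$, $M,R\ge1$, and a nondecreasing function $\omega$ that is positive on $(0,\infty)$. Let $\mathcal P$ be the class of laws that satisfy (1) and the following conditions.

**(B.1)** The distance from $\vartheta$ to the complement of $\Theta$ is at least $1/M$. Moreover, $\|T_\theta h-r\|\ge\omega(|\theta-\vartheta|)$ for all $\theta\in\Theta$ and $\|h\|\le\|h_0\|$ (identification).

**(B.2)** $h_0=(T^\star T)^{\gamma/2}\psi$ for some $\psi$ with $\|\psi\|\le R$ (source condition).

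**(B.3)** For all $\theta,\theta'\in\Theta$ and all dyadic $b\le 1$, the densities of $(Z_\theta,W)$, $Z_\theta$ and $W$ are bounded by $M$, and

$$\|(I-P_b)T_\theta\|\le Mb^\beta,\qquad \|T_\theta(I-Q_b)\|\le Mb^{1\vee(\beta/q)},\qquad \|T_\theta-T_{\theta'}\|\le M|\theta-\theta'| .$$

**(B.4)** The quantities $|\tilde X|$, $|h_0|$, $|h_0'|$ and the $\kappa$-Hölder constant of $h_0'$ are at most $M$. Also, $\sigma^2(W)\ge1/M$ and $\mathbb E(|U|^{2+\kappa}|W)\le M$.

**(B.5)** $\|a^tD-Th\|\ge|a|/M$ for all $a\in\mathbb R^d$ and $h\in L_2(\Omega)$ (rank condition).

**Remark 1** We compare these conditions with (A.1)–(A.8) of BVV.

For a single law satisfying (B.3), a modulus $\omega$ exists as soon as $r$ is outside the range of $T_\theta$ for every $\theta\ne\vartheta$. This follows from weak compactness of balls in $L_2(\Omega)$. Condition (B.2) is their (A.2) at $\theta=\vartheta$ only, and (B.5) corresponds to the full rank of their matrix $\Gamma$.

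The density and approximation bounds in (B.3) follow from their (A.3), with $\beta=s_2$, if its constants are uniform in $\theta$. For the approximation bounds, apply Taylor's formula on each cube. The Lipschitz bound holds, for example, if $(X,W)$ has a density with a square integrable derivative in $x_1$. It is not in their list, although their Lemma 7 differentiates $T_\theta$ twice. The conditions on $U$ and the requirement that $\vartheta$ be interior are also not in their list.

Finally, their (A.5) requires, for some $\rho\le\beta$, that $nb_W^{2\rho}\to0$, $nb_W^{2q}b_Z\to\infty$, $n\alpha^{2\gamma}\to0$ and $nb_W^qb_Z\alpha^2\to\infty$. Eliminating the tuning parameters gives (2).

To describe the limit, consider the Hilbert space of functions $y$ on $\{v+\tau>0\}$ with squared norm $\int y^2/(v+\tau)$. It contains the components of $D$ and the range of $T$. Let $\Pi_\tau$ be the projection, in this space, on the closure of that range. With $0/0=0$, put

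$$\xi_\tau=\frac{D-\Pi_\tau D}{v+\tau},\qquad \Gamma_\tau=\int(v+\tau)\xi_\tau\xi_\tau^t,\qquad V_\tau=\Gamma_\tau^{-1}\Big(\int v\,\xi_\tau\xi_\tau^t\Big)\Gamma_\tau^{-1}.$$

Then $\int\xi_\tau Th=0$ for all $h$, $\int\xi_\tau D^t=\Gamma_\tau$, and

$$a^t\Gamma_\tau a=\inf_{h\in L_2(\Omega)}\int\frac{(a^tD-Th)^2}{v+\tau}. \tag{6}$$

Since $v+\tau\le2M^2$, condition (B.5) gives $\Gamma_\tau\ge(2M^4)^{-1}I_d$. The matrix $\Gamma_0$ is the efficient information for $\vartheta$ under restriction (1), and $V_0=\Gamma_0^{-1}$ is the semiparametric efficiency bound (Ai & Chen 2003, 2012).

**Theorem 1.** *Assume (B.1)–(B.5) and $2\beta\gamma>q$.*

*(a) Uniformly over $\mathcal P$,*

$$n^{1/2}\hat V^{-1/2}(\hat\theta-\vartheta)\xrightarrow{d}N(0,I_d)\qquad\text{and}\qquad\mathbb P(\hat V\le3M^4I_d)\to1 .$$

*(b) Fix a law in $\mathcal P$ for which $\xi_\tau$ is square integrable. This is automatic if $\tau>0$, or if $f_W$ is bounded away from zero on $\{f_W>0\}$. Then $\hat V\to V_\tau$ in probability and*

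$$\hat\theta-\vartheta=\frac1n\sum_{i=1}^n\Gamma_\tau^{-1}\xi_\tau(W_i)U_i+o_P(n^{-1/2}).$$

*Hence $n^{1/2}(\hat\theta-\vartheta)\xrightarrow{d}N(0,V_\tau)$. For $\tau=0$ the efficiency bound is attained.*

*(c) Let $\tau=0$ and fix any law in $\mathcal P$. Let $\xi$ be a vector of elements of $\ker T^\star\subset L_2(\mathbb R^q)$ such that $\Gamma=\langle\xi,D^t\rangle$ has rank $d$, and put $\Sigma=\int v\,\xi\xi^t$. Then*

$$\hat V\le(\Gamma^t\Gamma)^{-1}\Gamma^t\Sigma\Gamma(\Gamma^t\Gamma)^{-1}+o_P(1)I_d .$$

**Remark 2** By (a), Wald confidence sets have asymptotically exact coverage and diameter $O_P(n^{-1/2})$, uniformly over $\mathcal P$. The matrix in (c) is the asymptotic variance of BVV for a square integrable weight function $g$, with $\xi$ the projection of $g$ on $\ker T^\star$.

The operator $T$ may have a kernel, and no lower bound on its singular values is imposed. The infimum in (6) need not be attained. Remark 4 in the Appendix gives a law to which (b) applies, although $T$ is not injective and this infimum is not attained.

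The next result shows that (3) is sharp.

**Theorem 2.** *Let $d=1$, $\Omega=[0,1]$, $\Theta=[-\frac1{16},\frac1{16}]$, $\gamma\in(0,2]$ and $2\beta\gamma\le q$. Put*

$$\nu=\frac{1+\gamma}{2+\gamma+q/(2\beta)} .$$

*There are $M_0,R_0,c>0$, depending only on $(\beta,\gamma,q)$, such that for $M\ge M_0$, $R\ge R_0$ and $\omega(x)=x/M$,*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P}\ \mathbb P\big(|\check\theta-\vartheta|\ge cR^{1-\nu}n^{-\nu}\big)\ge\frac13 .$$

*The infimum is over all estimators. The bound remains true for the subclass in which $W$ is uniform on $[0,1]^q$, every $T_\theta$ is injective and $h_0$ is a trigonometric polynomial.*

**Remark 3** If $2\beta\gamma<q$, then $\nu<1/2$, so no estimator is uniformly root-$n$ consistent. If $2\beta\gamma=q$, the lower bound is $c(R/n)^{1/2}$, while the efficiency bound is at most $2M^4$ for every $R$. For large $R$, no pair $(\hat\theta,\hat V)$ can then satisfy Theorem 1(a). Thus, for $\gamma\in(0,2]$, the conclusion of Theorem 1(a) is attainable on every class $\mathcal P$ with given $(\beta,\gamma,q)$ if and only if $2\beta\gamma>q$. Further assumptions, such as smoothness of the least favourable direction, can of course change the threshold.

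## 4 Conclusions

Under (B.1)–(B.5), the product $2\beta\gamma$ decides whether uniform root-$n$ inference on the index is possible with a precision controlled by the information. It is possible when this product exceeds the number of instruments, and in general impossible otherwise.

Several questions remain. Below the threshold, (15) in the Appendix gives the rate $n^{-\beta(1+\gamma)/(2\beta+q)}$ up to logarithms, which does not match Theorem 2. We have not determined whether source conditions of order $\gamma>2$ help when $\beta\le q/4$. The estimator uses $\beta$, and the logarithmic factors were chosen to keep the proofs short. We make no claim about its behaviour in small samples.

## Appendix: Proofs

Until the proof of Theorem 2 we assume (B.1)–(B.5). The positive constants $c,C$ and the meaning of "large $n$" depend only on the quantities that define $\mathcal P$. All bounds are for large $n$. We write $\|g\|_v^2=\int vg^2$.

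Equivalence of norms on polynomials of bounded degree gives $\|\pi_w\|^2\le CJ$ and $\|\rho_z\|^2\le CK$. The density bounds give $\|T_\theta\|+\|f_W\|\le C$. Since $f_\theta\le M$ and $h_0$ is Lipschitz,

$$f_W(w)\,\mathbb E\big[\{h(Z_\theta)-h_0(Z_\vartheta)\}^2\,\big|\,W=w\big]\le C\big(\|h-h_0\|^2+|\theta-\vartheta|^2\big). \tag{7}$$

Taylor's formula for $h_0$ gives

$$\|(T_\theta-T)h_0-D^t(\theta-\vartheta)\|\le C|\theta-\vartheta|^{1+\kappa}. \tag{8}$$

We use the following consequence of Theorem 7.3.1 in Tropp (2015). Let $A_1,\dots,A_m$ be independent copies of a random operator $A$ with Hilbert–Schmidt norm at most $a_1$, and suppose that $\|\mathbb EAA^\star\|\vee\|\mathbb EA^\star A\|\le a_2$. For $x\ge1$, with probability at least $1-C(1+a_1^2/a_2)e^{-x}$,

$$\Big\|\frac1m\sum_iA_i-\mathbb EA\Big\|\le C\Big(\sqrt{\frac{a_2x}m}+\frac{a_1x}m\Big). \tag{9}$$

The constants do not depend on the dimension, so the inequality passes from matrices to Hilbert–Schmidt operators by finite-dimensional approximation.

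**Lemma 1.** *There is a constant $C_0$ with the following property. For each $\theta\in\Theta$ and each block $B$ of size $m$, we have $\|\hat T_\theta^B-T_\theta\|\le C_0\ell^2\varepsilon$ with probability at least $1-n^{-d-1}$, and $\|\hat r^B-r\|\le C_0\ell^2\varepsilon$ with probability at least $1-C/\ell$.*

**Proof.** The mean of $\hat T^B_\theta$ is $PT_\theta Q$. By (B.3),

$$\|PT_\theta Q-T_\theta\|\le C(J^{-\beta/q}+\alpha)\le C\varepsilon .$$

Apply (9) to $A=\pi_W\otimes\rho_{Z_\theta}$. The bounds on the marginal densities give $\|\mathbb EAA^\star\|\le CK$ and $\|\mathbb EA^\star A\|\le CJ$. We may therefore take $a_1=a_2=CJ$ and $x=(d+3)\ell$. Since $J\ell/m\le C\ell^4\varepsilon^2$, the first claim follows.

Next, $\|r-Pr\|=\|(I-P)Th_0\|\le C\varepsilon$ and $\mathbb E\|\hat r^B-Pr\|^2\le CJ/m\le C\ell^3\varepsilon^2$. Markov's inequality gives the second claim. □

**Lemma 2.** *There are $C_1,c>0$ such that, with probability tending to one uniformly over $\mathcal P$, we have $|\tilde\theta-\vartheta|\le C_1\ell^3\varepsilon$ and*

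$$\|\hat D-D\|\le n^{-c},\qquad \big|\langle g,\hat Sg\rangle-\|Pg\|_v^2\big|\le n^{-c}\|g\|^2\quad\text{for all }g. \tag{10}$$

**Proof.** By a union bound, we may assume that the bounds of Lemma 1 hold on the first block for all $\theta\in\Theta_n$. Then $h_0$ and the grid point closest to $\vartheta$ form a feasible pair. Hence

$$\|\tilde h\|\le\|h_0\|,\qquad\|T_{\tilde\theta}\tilde h-r\|\le2\ell^3\varepsilon .$$

Put $t=\tilde\theta-\vartheta$ and $e=\tilde h-h_0$. Condition (B.1) gives $|t|=o(1)$ uniformly, and (B.3) gives $\|Te\|\le C(\ell^3\varepsilon+|t|)$. By $\|\tilde h\|\le\|h_0\|$, (B.2) and the interpolation inequality,

$$\|e\|^2\le-2\langle h_0,e\rangle\le2R\|(T^\star T)^{\gamma/2}e\|\le C\|Te\|^{\gamma\wedge1}=o(1).$$

By (B.5), (8) and the Lipschitz bound in (B.3),

$$|t|/M\le\|D^tt+Te\|\le2\ell^3\varepsilon+M|t|\,\|e\|+C|t|^{1+\kappa}.$$

The last two terms are $o(|t|)$. Therefore $|t|\le C_1\ell^3\varepsilon$, and then $\|e\|\le n^{-c}$.

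The points $\tilde\theta+s\iota_j$ lie in $\Theta_n$, and $|t|\le s$. Lemma 1, (B.3) and (8) now give

$$\|\hat D_j-D_j\|\le C(\ell^2\varepsilon/s+\|e\|+s^\kappa)\le n^{-c},$$

after decreasing $c$ if necessary.

For $\hat S$, condition on the first block. By (7), $f_W\mathbb E(\tilde U^2|W=\cdot)\le C$. Thus (9) applies with $a_1=a_2=CJ/\varepsilon$ and $x=3\ell$. It gives $\|\hat S-\mathbb E\hat S\|\le C\ell^2\sqrt\varepsilon$ with probability tending to one. Finally, (7), the Cauchy–Schwarz inequality and (B.4) give

$$\big|f_W(w)\mathbb E(\tilde U^2\wedge\varepsilon^{-1}|W=w)-v(w)\big|\le C(\|e\|+|t|+\varepsilon^{\kappa/2}).$$

This proves (10). □

We now study a single update, conditionally on all data used before it. We assume that (10) holds and that $t=\theta-\vartheta$ satisfies $|t|\le C_1\ell^3\varepsilon$. Put

$$\Delta=m^{-1/2}+\alpha^{(1+\gamma)/2},\qquad x=(T^\star T+\alpha I)^{-1}h_0,\qquad y=Tx .$$

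Note that $\Delta\le n^{-c}\varepsilon$. Let $\mathcal E$ be the event, determined by $B_0$, on which

$$\|\hat T-T_\theta\|\le C_0\ell^2\varepsilon,\qquad\|(\hat T-PT_\theta Q)^\star y\|\le\ell(K/m)^{1/2}\|y\| .$$

The second norm has mean square at most $m^{-1}\mathbb E\{(Py)(W)^2\|\rho_{Z_\theta}\|^2\}\le CK\|y\|^2/m$. With Lemma 1, this gives $\mathbb P(\mathcal E^c)\le C\ell^{-2}$. On $\mathcal E$ we also have $\|\hat T-T\|\le C\ell^3\varepsilon=C\delta/\ell$.

**Lemma 3.** *Put $\Sigma_n=\int v\,\hat\xi\hat\xi^t$. The following statements hold on $\mathcal E$, with deterministic $o(1)$ bounds.*

*(i) $\|\hat\xi\|\le C\sqrt\ell$, $\|T_\theta^\star\hat\xi\|\le C\delta$, $(3M^4)^{-1}I_d\le\hat\Gamma\le CI_d$ and $cI_d\le\Sigma_n\le CI_d$.*

*(ii) In the setting of Theorem 1(b), $\hat\Gamma=\Gamma_\tau+o(1)$ and $\|\hat\xi-\xi_\tau\|_v=o(1)$.*

*(iii) In the setting of Theorem 1(c), $\hat\Gamma\ge V^{-1}-o(1)I_d$, where $V=(\Gamma^t\Gamma)^{-1}\Gamma^t\Sigma\Gamma(\Gamma^t\Gamma)^{-1}$.*

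**Proof.** Fix a unit vector $a$. Put $\hat g=a^t\hat\xi$ and $F(g)=2\langle g,a^t\hat D\rangle-\langle g,\hat Hg\rangle$. For every $g$,

$$a^t\hat\Gamma a=\langle\hat g,\hat H\hat g\rangle=F(\hat g)=F(g)+\langle\hat g-g,\hat H(\hat g-g)\rangle . \tag{11}$$

If $g\in\ker T^\star$, then $\delta^{-1}\|\hat T^\star g\|\le C\|g\|/\ell$. Hence, uniformly over bounded subsets of $\ker T^\star$,

$$F(g)=2\langle g,a^tD\rangle-\|Pg\|_v^2-\tau\|g\|^2+o(1). \tag{12}$$

(i) Since $\hat H\ge\ell^{-1}I$, we have $\|\hat g\|\le C\ell$. Also $P\hat g=\hat g$, and $\int|D|^2/v\le C$ by (B.4). Thus (10) and (11) give

$$\|\hat g\|_v^2-o(1)\le a^t\hat\Gamma a=\langle\hat g,a^t\hat D\rangle\le C\|\hat g\|_v+o(1). \tag{13}$$

It follows that $\|\hat g\|_v\le C$ and $\langle\hat g,\hat H\hat g\rangle\le C$. The latter gives $\|\hat g\|\le C\sqrt\ell$ and $\|\hat T^\star\hat g\|\le C\delta$, and hence $\|T_\theta^\star\hat g\|\le C\delta$.

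Let $g_0$ be the $L_2$ projection of $a^tD$ on $\ker T^\star$. By (B.5), $\|g_0\|\ge1/M$. Take $g=g_0/(2M^2)$ in (11) and (12), and use $v+\tau\le2M^2$. This gives $a^t\hat\Gamma a\ge(2M^4)^{-1}-o(1)$. The bound $\|\hat g\|_v\ge c$ then follows from (13).

(ii) For fixed $h$, we have $\langle\hat g,Th\rangle=O(\delta)$. Consequently

$$F(\hat g)\le2\langle\hat g,a^tD-Th\rangle-\int(v+\tau)\hat g^2+o(1)\le\int\frac{(a^tD-Th)^2}{v+\tau}+o(1).$$

By (6), $F(\hat g)\le a^t\Gamma_\tau a+o(1)$. On the other hand, $g=a^t\xi_\tau$ belongs to $\ker T^\star$ and $Pg\to g$ in $L_2$. So (12) gives $F(g)=a^t\Gamma_\tau a+o(1)$.

By (11), $a^t\hat\Gamma a=a^t\Gamma_\tau a+o(1)$ and $\langle\hat g-g,\hat S(\hat g-g)\rangle=o(1)$. By (10), the latter implies $\|\hat g-Pg\|_v=o(1)$. This proves (ii).

(iii) Put $\bar\xi=(\Gamma^t\Gamma)^{-1}\Gamma^t\xi$. Then $\langle\bar\xi,D^t\rangle=I_d$ and $\int v\,\bar\xi\bar\xi^t=V$. The first identity and $\int|D|^2/v<\infty$ show that $V$ is invertible. Take $g=a^tV^{-1}\bar\xi$ in (11) and (12). □

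The next lemma is the main step. It bounds the error of the link estimator in any given direction.

**Lemma 4.** *Put $e_j=h_{(j)}-h_0$. Conditionally on $B_0$, on the event $\mathcal E$, we have $\mathbb E\|e_L\|^2\le C\ell^{-12}$ and*

$$\mathbb E\langle u,e_L\rangle^2\le C\ell^2\alpha^{-1}(\Delta+|t|)^2\|u\|^2\qquad\text{for every }u\in L_2(\Omega).$$

**Proof.** *The regularization bias.* Let $\Lambda=I-G\hat T=\alpha(\hat T^\star\hat T+\alpha I)^{-1}$. We have $\|\Lambda\|\le1$, $\|G\|\le\alpha^{-1/2}$ and $\|T-\hat T\|\le\alpha^{1/2}$. By (B.2) and the spectral theorem,

$$\|x\|\le C\alpha^{\gamma/2-1},\qquad\|y\|\le C\alpha^{\{(\gamma\wedge1)-1\}/2}.$$

Write $h_0=(\alpha I+\hat T^\star\hat T)x+\hat T^\star(T-\hat T)x+(T-\hat T)^\star y$. Applying $\Lambda$ gives

$$\Lambda h_0=\alpha x+\alpha G(T-\hat T)x+\Lambda(T-\hat T)^\star y .$$

The first two terms have norm $O(\alpha^{\gamma/2})$. If $\gamma\le1$, so does the third. If $\gamma>1$, then $\|y\|\le C$, and we decompose

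$$(T-\hat T)^\star y=T^\star(I-P)Tx+(T-T_\theta)^\star Py+(I-Q)T_\theta^\star Py+(PT_\theta Q-\hat T)^\star y .$$

Up to constants, the four norms are at most

$$\varepsilon^2\alpha^{\gamma/2-1},\qquad|t|,\qquad K^{-1},\qquad\ell(K/m)^{1/2}.$$

Here $\varepsilon^2\le\alpha$ and $K\le C/\alpha$. Moreover, $K^{-1}\le C(\alpha+J^{-1})\le C\{\alpha^{\gamma/2}+(m\alpha)^{-1/2}\}$, because $m\alpha\asymp\ell^{17}J$ and $J$ grows like a power of $n$. In both cases, therefore, the function $e_*=-\Lambda h_0+G(T-T_\theta)h_0$ satisfies

$$\|e_*\|\le C\ell\alpha^{-1/2}(\Delta+|t|)\le C\ell^{-6}. \tag{14}$$

*The recursion.* Each $h_{(j)}$ lies in the range of $Q$. Hence

$$\zeta_j=\hat r^{B_j}-\hat T^{B_j}_\theta h_{(j-1)}-P(r-T_\theta h_{(j-1)})$$

has mean zero given the earlier blocks. By (7), for every $g$, the conditional variance of $\langle g,\zeta_j\rangle$ is at most $Cm^{-1}(1+\|e_{j-1}\|^2)\|g\|^2$. Since $GP=G$ and $r=Th_0$, recursion (4) becomes

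$$e_j=Ae_{j-1}+e_*+G\zeta_j,\qquad A=G(\hat T-T_\theta),\qquad\|A\|\le C\ell^{-8}.$$

The rank of $G$ is at most $CK$, and $K/(m\alpha)\le C\ell^{-17}$. Thus

$$\mathbb E\|e_j\|^2\le C\ell^{-16}\mathbb E\|e_{j-1}\|^2+C\ell^{-12}.$$

As $\|e_0\|\le C$, we obtain $\mathbb E\|e_j\|^2\le C\ell^{-12}$ for all $1\le j\le L$. Finally,

$$e_L=A^Le_0+\sum_{j=0}^{L-1}A^je_*+\sum_{j=1}^LA^{L-j}G\zeta_j .$$

The first two terms together have norm at most $n^{-1}+2\|e_*\|$. The last is a sum of martingale differences, so its inner product with $u$ has mean square at most

$$\frac Cm\sum_{j=1}^L\|G^\star(A^\star)^{L-j}u\|^2\le\frac{C\|u\|^2}{m\alpha}.$$

Together with (14), this proves the lemma. □

**Proposition 1.** *Consider an update for which (10) holds and $|t|\le C_1\ell^3\varepsilon$. Put*

$$\Psi=\hat\Gamma^{-1}\frac1{|B_{L+1}|}\sum_{i\in B_{L+1}}\hat\xi(W_i)U_i .$$

*With conditional probability at least $1-C\ell^{-2}$, the event $\mathcal E$ occurs and*

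$$|\Psi|\le\ell m^{-1/2},\qquad|\theta^+-\vartheta-\Psi|\le\ell^{-4}(\Delta+|t|).$$

**Proof.** Condition on $B_0$ and assume $\mathcal E$. By Lemma 3(i), $\mathbb E|\Psi|^2\le C/m$. By (5),

$$\hat\Gamma(\theta^+-\vartheta-\Psi)=\hat\Gamma t+\frac1{|B_{L+1}|}\sum_{i\in B_{L+1}}\hat\xi(W_i)\{h_0(Z_{\vartheta,i})-h_{(L)}(Z_{\theta,i})\}=\mathrm I+\mathrm{II}+\mathrm{III}.$$

Here

$$\mathrm I=\hat\Gamma t+\langle\hat\xi,(T-T_\theta)h_0\rangle,\qquad\mathrm{II}=-\langle T_\theta^\star\hat\xi,e_L\rangle,$$

and III is the deviation of the average from its mean given $B_0,\dots,B_L$.

By (8), (10) and Lemma 3(i), $|\mathrm I|\le C\sqrt\ell\,n^{-c}|t|$. The function $T_\theta^\star\hat\xi$ is fixed by our conditioning, and $\delta\alpha^{-1/2}=\ell^{-6}$. Lemma 4 therefore gives $\mathbb E|\mathrm{II}|^2\le C\ell^{-10}(\Delta+|t|)^2$. By (7) and Lemma 4,

$$\mathbb E|\mathrm{III}|^2\le Cm^{-1}\|\hat\xi\|^2(\mathbb E\|e_L\|^2+|t|^2)\le C\ell^{-11}m^{-1}.$$

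Since $\hat\Gamma^{-1}$ is bounded, Markov's inequality finishes the proof. □

**Proof of Theorem 1.** Work on the event of Lemma 2, and let $t_j$ be the error after $j$ updates. On the event of Proposition 1,

$$|t_j|\le\ell^{-4}|t_{j-1}|+2\ell\Delta .$$

Since $\ell\Delta=o(\varepsilon)$, the bound $|t_j|\le C_1\ell^3\varepsilon$ is preserved. The proposition thus applies to all $L$ updates, with total failure probability at most $CL\ell^{-2}\to0$. In particular, $|t_{L-1}|\le3\ell\Delta$. For the last update we obtain, with probability tending to one uniformly over $\mathcal P$,

$$|\hat\theta-\vartheta-\Psi|\le4\ell^{-3}\Delta\le C\big(\ell^{-3/2}n^{-1/2}+\ell^{30}n^{-\beta(1+\gamma)/(2\beta+q)}\big). \tag{15}$$

So far we have not used $2\beta\gamma>q$. Under this condition the right side is $o(n^{-1/2})$.

(a) Take any sequence of laws in $\mathcal P$, and condition on all data outside the last block. The vectors $\hat\xi(W_i)U_i$ in $\Psi$ are then i.i.d., with mean zero and covariance $\Sigma_n$. Since $\hat\xi=P\hat\xi$, Lemma 3(i) gives $\sup_w|\hat\xi(w)|\le C(J\ell)^{1/2}$. By (B.4),

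$$\mathbb E|\hat\xi(W)U|^{2+\kappa}\le C(J\ell)^{\kappa/2}\|\hat\xi\|_v^2=o(n^{\kappa/2}).$$

So Lyapunov's condition holds. By (10), $\hat V=\hat\Gamma^{-1}\Sigma_n\hat\Gamma^{-1}+o(1)$. By Lemma 3(i), the eigenvalues of this matrix are bounded away from zero and infinity. Hence $n^{1/2}\hat V^{-1/2}\Psi\xrightarrow{d}N(0,I_d)$, and (15) gives the first claim. Since $\hat S\le\hat H$, we also have $\hat V\le\hat\Gamma^{-1}\le3M^4I_d$.

(b) By Lemma 3(ii), $\|\hat\Gamma^{-1}\hat\xi-\Gamma_\tau^{-1}\xi_\tau\|_v=o_P(1)$. Replacing $\hat\Gamma^{-1}\hat\xi$ by $\Gamma_\tau^{-1}\xi_\tau$ thus changes $\Psi$ by a term with conditional mean zero and conditional variance $o_P(1/n)$. Extending the average to the remaining $o(n)$ observations changes it by $o_P(n^{-1/2})$. This proves the expansion, and the same convergence gives $\hat V\to V_\tau$.

(c) Combine $\hat V\le\hat\Gamma^{-1}$ with Lemma 3(iii). □

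**Proof of Theorem 2.** In this proof the constants depend only on $(\beta,\gamma,q)$. We use two sequences $0<\eta\le\lambda\to0$, which are chosen in Step 4.

*Step 1: two families of laws.* Let $\phi_0=1$ and $\phi_l(z)=\sqrt2\cos(\pi lz)$ be the cosine basis of $L_2[0,1]$, and write $h[l]=\langle h,\phi_l\rangle$. Put $\chi_l(w)=\phi_{2l}(w_1)$ on $[0,1]^q$ and $\chi_l=0$ elsewhere. These functions are orthonormal and invariant under the reflection $w_1\mapsto1-w_1$.

Divide $[0,1]^q$ into cubes of side $1/(2\lfloor\lambda^{-1/\beta}\rfloor)$, and pair each cube with its mirror image. There are $J_0\asymp\lambda^{-q/\beta}$ pairs. Fix a function in $C_c^\infty((0,1)^q)$ with unit $L_2$ norm. On each cube in $\{w_1\le1/2\}$, let $\zeta$ be this function with its argument rescaled to the cube, multiplied by a sign attached to the pair. Extend $\zeta$ antisymmetrically. Then $\|\zeta\|=1$, $|\zeta|\le C$, and $\zeta$ is orthogonal to every $\chi_l$. Taylor's formula gives

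$$\lambda\|(I-P_b)\zeta\|\le C\lambda\min\{1,(b\lambda^{-1/\beta})^{\lceil\beta\rceil}\}\le Cb^\beta . \tag{16}$$

Let $p$ be the convolution of the uniform density on $[\frac14,\frac34]$ with a $C^\infty$ density supported in $[-\frac18,\frac18]$. Then $\int p(z)e^{4\pi ijz}dz=0$ for every integer $j\ne0$. Put $u(z)=-\sqrt2\,p(z)\sin(4\pi z)$, $p_\theta=p(\cdot-\theta)$ and $u_\theta=u(\cdot-\theta)$. For $\theta\in\Theta$ these functions are supported in $[\frac1{16},\frac{15}{16}]$, and

$$p_\theta[4]=p_\theta[8]=u_\theta[0]=u_\theta[8]=0,\qquad u_\theta[4]=\sin(4\pi\theta).$$

Moreover, $u_\theta[l]$ decreases faster than any power of $l$, uniformly in $\theta$.

Put $\mu_l=l^{-\lceil\beta\rceil-2}/20$. Let $(X_1,\tilde X,W)\in[0,1]\times\{0,1\}\times[0,1]^q$ have density

$$\begin{aligned}f^\pm(z,0,w)&=\tfrac12+\sum_{l\ne0,8}\mu_l\phi_l(z)\chi_l(w)+\lambda\phi_8(z)\chi_8(w)+\{\lambda\phi_8(z)\pm\eta\phi_4(z)\}\zeta(w),\\ f^\pm(z,1,w)&=\tfrac12p(z)+\tfrac18u(z)\chi_8(w).\end{aligned}$$

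For small $\lambda$ the first line is at least $1/4$, and the second is nonnegative. The marginal law of $W$ is uniform. Let $Y$ equal $\mu_4\chi_4(W)$ plus an independent standard normal variable, so that $r=\mu_4\chi_4$. The operators are

$$T_\theta h=\tfrac12\langle1+p_\theta,h\rangle\chi_0+\sum_{l\ne0,8}\mu_lh[l]\chi_l+\big\{\tfrac18\langle u_\theta,h\rangle+\lambda h[8]\big\}\chi_8+\big(\lambda h[8]\pm\eta h[4]\big)\zeta . \tag{17}$$

They are injective, because $T_\theta h$ determines $h[l]$ for $l\ne0,8$, then $h[8]$, and then $h[0]$. Define

$$h_0=\phi_4\mp(\eta/\lambda)\phi_8,\qquad\vartheta=\pm(4\pi)^{-1}\arcsin(8\eta).$$

By (17),

$$T_\theta h_0=\mu_4\chi_4+\tfrac18\{\sin(4\pi\theta)-\sin(4\pi\vartheta)\}\chi_8 .$$

So (1) holds, and $D=\frac\pi2\cos(4\pi\vartheta)\chi_8$.

*Step 2: the assumptions.* Condition (B.4) holds for large $M$, since $\eta\le\lambda$ and $\sigma^2\ge1$. On $[0,1]^{1+q}$, the density $f_\theta$ has bounded derivatives in $z$ up to order $\lceil\beta\rceil$ and is Lipschitz in $\theta$. Without the term containing $\zeta$, it also has bounded derivatives in $w$ up to that order. Together with (16), this gives (B.3).

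Next, put

$$g_\theta=\chi_8-\zeta\pm\frac\eta{\mu_4}\chi_4-\frac18\sum_{l\ne0,8}\frac{u_\theta[l]}{\mu_l}\chi_l .$$

Then $1\le\|g_\theta\|\le C$, and (17) shows that $T_\theta^\star g_\theta=0$. Moreover,

$$\langle g_\theta,r\rangle=\tfrac18\{\sin(4\pi\vartheta)-\sin(4\pi\theta)\},\qquad\langle g_\vartheta,D\rangle=\tfrac\pi2\cos(4\pi\vartheta).$$

Since $\cos(4\pi\theta)\ge2^{-1/2}$ on $\Theta$, the Cauchy–Schwarz inequality gives (B.1) and (B.5) for large $M$.

It remains to check (B.2). From $T^\star\chi_4=\mu_4\phi_4$ we get $\phi_4=\mu_4^{-2}T^\star Th_0$. To treat $\phi_8$, let $y=\zeta+g_\vartheta/\|g_\vartheta\|^2$, which is orthogonal to $g_\vartheta$. Put $\psi_1[l]=\langle y,\chi_l\rangle/\mu_l$ for $l\ne0,8$. Then choose $\psi_1[8]$ and $\psi_1[0]$, in this order, so that $T\psi_1$ and $y$ have the same coefficients on $\zeta$ and $\chi_0$. This gives $\|\psi_1\|\le C/\lambda$. The difference $T\psi_1-y$ is a multiple of $\chi_8$ and is orthogonal to $g_\vartheta$, so it vanishes. Hence

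$$T^\star T\psi_1=T^\star\zeta=\lambda\phi_8\pm\eta\phi_4 .$$

It follows that $\phi_8=T^\star T\psi_2$ with $\|\psi_2\|\le C\lambda^{-2}$. By interpolation,

$$\|(T^\star T)^{1-\gamma/2}\psi_2\|\le\|\phi_8\|^{1-\gamma/2}\|\psi_2\|^{\gamma/2}\le C\lambda^{-\gamma}.$$

Consequently $h_0=(T^\star T)^{\gamma/2}\psi$ for some $\psi$ with

$$\|\psi\|\le C_2(1+\eta\lambda^{-1-\gamma}). \tag{18}$$

*Step 3: distance between the mixtures.* Let $\bar{\mathbb P}_\pm$ be the law of the sample when the $J_0$ signs in $\zeta$ are independent and uniform. The law of $W$, and that of $Y$ given $(X,W)$, are the same under all hypotheses. We may therefore ignore the responses and condition on $W_1,\dots,W_n$. Observations from different pairs of cubes are then independent.

Let $f_*$ be $f^\pm$ without the term containing $\zeta$. Consider a pair that contains $N$ observations. Its likelihood ratio with respect to $f_*$ has the form

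$$\mathcal L_\pm=\frac12\prod_{i=1}^N\{1+(a_i\pm b_i)\}+\frac12\prod_{i=1}^N\{1-(a_i\pm b_i)\}=\sum_{|S|\text{ even}}\ \prod_{i\in S}(a_i\pm b_i).$$

Under $f_*$, given the instruments, the vectors $(a_i,b_i)$ are independent and centred, with $|a_i|\le C\lambda$ and $|b_i|\le C\eta$.

The inequality between arithmetic and geometric means gives $\mathcal L_\pm\ge e^{-CN\lambda^2}$. In $\mathcal L_+-\mathcal L_-$ the terms indexed by different sets $S$ are orthogonal. The term of the empty set vanishes, and a term with $|S|=j\ge2$ is bounded by $Cj\eta(C\lambda)^{j-1}$. Using $j^2\binom Nj\le2N(N-1)\binom{N-2}{j-2}$, we obtain

$$\mathbb E_*\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2\le e^{CN\lambda^2}\mathbb E_*(\mathcal L_+-\mathcal L_-)^2\le CN(N-1)\eta^2\lambda^2e^{CN\lambda^2}.$$

The count $N$ is binomial with parameters $n$ and $1/J_0$. Hence, for $z\ge1$,

$$\mathbb E\{N(N-1)z^N\}\le z^2(n/J_0)^2e^{n(z-1)/J_0}.$$

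The squared Hellinger distance $H^2$ is subadditive over independent components. Summing over the pairs and averaging over the instruments gives

$$H^2(\bar{\mathbb P}_+,\bar{\mathbb P}_-)\le C\,\frac{n^2\eta^2\lambda^2}{J_0}\exp\Big(\frac{Cn\lambda^2}{J_0}\Big). \tag{19}$$

*Step 4: choice of $\lambda$ and $\eta$.* Let $R_0=1\vee2C_2$ and $R_1=R/(2C_2)\ge1$. For a small constant $c_0\le1$, define $\lambda$ and $\eta$ by

$$nR_1\lambda^{2+\gamma+q/(2\beta)}=c_0,\qquad\eta=R_1\lambda^{1+\gamma}=c_0^\nu R_1^{1-\nu}n^{-\nu}.$$

For large $n$ we have $\eta\le\lambda$, and (18) gives $\|\psi\|\le R$. All the laws constructed therefore belong to $\mathcal P$. Moreover,

$$\frac{n^2\eta^2\lambda^2}{J_0}\le Cc_0^2,\qquad\frac{n\lambda^2}{J_0}\le Cc_0\lambda^{q/(2\beta)-\gamma}\le C,$$

where the last inequality uses $2\beta\gamma\le q$. By (19), we can choose $c_0$, independently of $R$, so that the total variation distance between $\bar{\mathbb P}_+$ and $\bar{\mathbb P}_-$ is at most $1/3$.

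Every test between the two mixtures then errs with probability at least $1/3$ under one of them, and hence under one of its components. Since $|\vartheta|>\eta/2$, an estimator with $|\check\theta-\vartheta|<\eta/2$ has the same sign as $\vartheta$. Applying the bound to the test given by the sign of $\check\theta$ proves the theorem. □

**Remark 4** A variant of this design gives the example announced in Remark 2. Take $\beta>q/4$ and $j=\lceil\beta\rceil+2$. Delete all terms containing $\lambda$, $\eta$ or $\zeta$, so that $\vartheta=0$ and $h_0=\phi_4$. In the definition of $p$, replace the $C^\infty$ density by the $j$-fold convolution of the uniform density on $[-\frac1{8j},\frac1{8j}]$. Give the normal noise in $Y$ the conditional variance $3-\operatorname{Var}\{h_0(Z_\vartheta)|W\}$, so that $v=3$ on the cube.

Now $u_\theta[l]=O(l^{-j-1})$, so $\|g_\theta\|$ remains bounded. As in Step 2, (B.1)–(B.5) hold with $\gamma=2$, and Theorem 1(b) gives an efficient estimator. However, $T\phi_8=0$. Furthermore, the projection of $D$ on the closure of the range of $T$ is a nonzero multiple of $\chi_8-g_0/\|g_0\|^2$. By (17), it can belong to the range only if $\sum_ll^{4j}u[l]^2<\infty$. This fails, because the $j$th derivative of $u$ jumps at $1/8$. Hence the infimum in (6) is not attained.
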